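# The Horizon Cost of Observation Abstraction in Belief Space Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering observations makes planning with information-theoretic rewards cheaper. However, it shrinks the belief tree only if the clusters also drive the belief update. Errors then compound, and existing guarantees require a number of clusters polynomial in the horizon $T$. We determine the true dependence for observable POMDPs with $N$ states and arbitrary time-varying dynamics. Up to constant factors, the worst-case number $C$ of clusters needed for a constant loss satisfies
$$\ln C = N(\ln T)^{1-\Theta(1/N)} .$$
For fixed $N\ge15$, $C$ is smaller than every power of $T$ and larger than every power of $\ln T$. The upper bound needs no mixing or smoothness assumption. For fixed $N$, it yields a near-optimal policy in time $T^{1+o(1)}$.

## 1 Introduction

An agent with noisy sensors has to plan for measurements it has not yet received. In a partially observable Markov decision process (POMDP), each possible measurement opens a branch of the belief tree. If the task is to reduce uncertainty, each branch also requires an entropy evaluation [Araya-López et al., 2010]. A basic question is therefore how many measurements the planner must tell apart.

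Barenboim and Indelman [2022] group observations into clusters of size $K$ and evaluate the entropy once per cluster, with error at most $\ln K$ per step. This error does not compound, because their beliefs are still updated with the original observations. For the same reason, their tree keeps all of its branches.

Other methods merge the branches themselves. Hoey and Poupart [2005] merge observations that lead to the same conditional plan, which is lossless but requires knowing the plans. Kartowsky and Tal [2017] obtain the optimal power law for the information lost by merging, for one measurement and a fixed prior. Kara et al. [2024] bound the value lost by quantizing measurements, and their bound grows polynomially with the effective horizon. Adding up one-step errors gives $\ln C=O(N\ln T)$. Belief grids [Lovejoy, 1991] and point-based methods [Pineau et al., 2003] have the same dependence.

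Closest in its assumptions is the work of Golowich et al. [2022]. They show that under the observability condition of Even-Dar et al. [2007], the Bayes filter forgets its prior exponentially fast. This does not stop losses from compounding, since a slightly wrong action can change the state irreversibly. Their analysis therefore still needs accuracy $1/\mathrm{poly}(T)$ at every step. Asadi et al. [2026] approximate long-run values without ergodicity, for stationary models whose sensor sometimes reveals the state exactly.

This paper shows that errors compound far more slowly than these analyses allow. Along an optimal trajectory, the value stays close to a few deterministic levels. It therefore behaves like a narrow branching program, and such programs cannot amplify a small bias by much [Brody and Verbin, 2010].

There are three contributions. First, for fixed $N$, we prove that $T^{o(1)}$ clusters suffice when they replace the observations everywhere. Second, we give a planner that runs in time almost linear in the horizon. Last, we prove a lower bound of the same form, for the pure entropy reward and against adaptively chosen clusters.

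## 2 Preliminaries

### 2.1 POMDP Formulation

There are $N\ge2$ states, a finite action set $\mathcal A$, an initial belief $b_0$ and a horizon $T\ge4$. Action $a_t$ leads to $s_{t+1}\sim P_t(\cdot\mid s_t,a_t)$ and $o_{t+1}\sim Z(\cdot\mid s_{t+1})$. The history $H_t$ includes any random choices made by the policy, and $H_t^-$ is the history just before $o_t$. The objective is
$$V^*=\sup_\pi\ \mathbb E\sum_{t=0}^{T-1}w_t\Big(\mathbb E_{s\sim b_t}[r_t(s,a_t)]-\omega\,\mathcal H(b_t)\Big).\tag{1}$$
Here $\mathcal H$ is Shannon entropy in nats, $r_t$ and $\omega$ lie in $[0,1]$, and the weights $w_t\ge0$ sum to at most one. Average and terminal objectives are special cases.

**Definition 1 (Observability).** The model is *$(m,\gamma)$-observable* if the following holds for every window of $m$ steps and every deterministic policy on that window. When $s_t$ is drawn from $b$ or from $b'$, the two laws of $(o_t,\dots,o_{t+m-1})$ are at $L^1$ distance at least $\gamma\|b-b'\|_1$.

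For $m=1$ this is the condition of Even-Dar et al. It then concerns the sensor alone, and holds for some $\gamma>0$ whenever the laws $Z(\cdot\mid s)$ are linearly independent.

### 2.2 Belief-MDP

Suppose that $\omega=0$ and that the observation space is finite. Put $M_{t,a,o}(s,s')=P_t(s'\mid s,a)Z(o\mid s')$. The backup of a convex set $\Gamma\subset\mathbb R^N$ is
$$\mathcal B_t\Gamma=\operatorname{conv}\bigcup_{a}\Big(w_tr_t(\cdot,a)+\sum_oM_{t,a,o}\Gamma\Big),$$
where the sum is a Minkowski sum. Repeated backups of $\{0\}$ produce the $\alpha$-vectors of all randomized policies, and $V^*$ is the largest $\langle\alpha,b_0\rangle$ among them.

Scalar functions, products and inequalities act on vectors coordinatewise. The letter $c$ denotes a positive absolute constant that may change between occurrences.

## 3 Belief Tree Abstraction

Given $\kappa>0$ and $\zeta\in(0,1)$, cut $[0,1]$ into intervals at the points $\zeta(1+\kappa)^i$, $i\ge0$. Two probability vectors lie in the same *cell* if each of their coordinates falls in the same interval. Cells are convex, and there are at most
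$$C=\Big(2+\frac{\ln(1/\zeta)}{\ln(1+\kappa)}\Big)^N\tag{2}$$
of them. Any two vectors in one cell satisfy $|b'-b|\le\kappa b+\zeta$.

**Definition 2 (Abstract observation model).** The cluster of $o$ is the cell containing its normalized likelihood $\ell(o)=Z(o\mid\cdot)/\sum_sZ(o\mid s)$. The abstract model reports only the cluster. We write $\bar V^*$ for its optimal value and $\bar{\mathcal B}_t$ for its backup.

Policies, beliefs and entropies in the abstract model depend only on clusters. Conditioning reduces expected entropy, so an abstract policy earns at least its abstract value in the original model. In particular, $\bar V^*\le V^*$.

### 3.1 Discrete Observation Space

We begin with $\omega=0$. A relative error in the belief is costly only if the entries of the $\alpha$-vector are spread out. We therefore introduce a planner that pays for spread at every step.

Let $\zeta\le1/T$. Fix an even, 1-Lipschitz $C^1$ function $\psi\ge0$ that is nondecreasing in $|y|$, is constant for $|y|\ge1$, and satisfies
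$$\min(|y|,1)-\zeta\le\psi(y)\le\min(|y|,1).$$
For $\delta\in[0,1/2]$, put $\varphi_\theta(y)=y-\delta\psi(y-\theta)$. Starting from $\Gamma_T=\{0\}$, define
$$B_t=\mathcal B_t\Gamma_{t+1},\qquad \Gamma_t=\operatorname{conv}\{\varphi_\theta(\beta):\beta\in B_t,\ \theta\in[-T,1]\}.\tag{3}$$
These are compact convex subsets of $[-T,1]^N$. Let $V_t^\delta(b)=\max_{\alpha\in\Gamma_t}\langle\alpha,b\rangle$, so that $V^0_0(b_0)=V^*$.

The penalty is charged $T$ times. Our main technical result is that its total effect is much smaller than $T\delta$.

**Lemma 1.** *There is $\Lambda=\Lambda(N,T,m,\gamma)\ge1$ with*
$$\ln\Lambda\le c\big[(\ln T)^{1-1/(2N)}+\ln(Nm/\gamma)\big]$$
*such that every $(m,\gamma)$-observable model satisfies $V_0^\delta(b_0)\ge V^*-2\Lambda\delta$ for all $\delta\le1/(2\Lambda)$.*

*Proof.* Appendices A.1–A.3. ∎

The proof plays two facts against each other. Observability turns spread into visible fluctuations of the value, and over $K$ steps these fluctuations grow by a factor of about $\sqrt K$. Optimality keeps the value near a few levels, at a distance that does not grow with $K$. Sampled every $K$ steps, the value is thus nearly a martingale with few possible values, and such a martingale has small total variation.

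The next lemma shows that the penalty covers the cost of abstraction.

**Lemma 2.** *Let $\delta=36\kappa\le1/2$. There is a randomized controller that reads only clusters, has at most $C$ memory states at each time, and earns at least $V_0^\delta(b_0)-14NT\zeta$.*

*Proof.* Appendix A.4. ∎

Restoring the entropy term gives the main theorem.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $\kappa$ and $\zeta$, depending only on $N,T,m,\gamma,\varepsilon$, such that*
$$\ln C\le cN\Big[(\ln T)^{1-\frac1{2N}}+\ln\frac{Nm}{\gamma\varepsilon}\Big]\tag{4}$$
*and every $(m,\gamma)$-observable model with objective (1) satisfies $0\le V^*-\bar V^*\le\varepsilon$.*

*Proof.* Appendix A.5. ∎

For $m=1$, a single partition of the sensor's outputs therefore serves all action sets, dynamics, rewards and priors.

### 3.2 Continuous Observation Space

For a general observation space, let $\mu=\sum_sZ(\cdot\mid s)$ and $\ell_s=dZ(\cdot\mid s)/d\mu$. Definition 2 then applies unchanged.

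**Corollary 1.1.** *Theorem 1 holds for every standard Borel observation space.*

*Proof.* Appendix A.5. ∎

## 4 Algorithms

### 4.1 Baseline Algorithms

At fixed accuracy, the guarantees for grid and point-based methods require $T^{\Theta(N)}$ beliefs. For one-step observable models with observation set $O$, the planner of Golowich et al. takes time $T(|\mathcal A||O|)^{O(\gamma^{-4}\ln(NT/\varepsilon))}$. Even when all other parameters are fixed, both bounds are polynomials in $T$ whose degree depends on the model.

### 4.2 Penalized Point-Based Planning

Our planner is point-based value iteration with a different choice of the vector kept at each point. Define
$$\operatorname{dev}(\alpha,b)=\min_\theta\langle|\alpha-\theta|,b\rangle,\qquad G_\lambda(\alpha,b)=\langle\alpha,b\rangle-\lambda\operatorname{dev}(\alpha,b).$$

**Algorithm 1.**

1. Choose one point $p$ in each cell, and set $\hat\Gamma_T=\{0\}$.
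2. For $t=T-1,\dots,0$:
   - Let $\hat B_t=\bar{\mathcal B}_t(\operatorname{conv}\hat\Gamma_{t+1})$.
   - For each $p$, find $\alpha_p\in\hat B_t$ maximizing $G_{10\kappa}(\cdot,p)$.
   - Round each $\alpha_p$ down to multiples of $\zeta$ and store it in $\hat\Gamma_t$.
3. Return the controller of the vector in $\hat B_0$ that is best at $b_0$.

Each maximization is a linear program. Its variables are the action probabilities $y_a$, the numbers $z_{a,j,p'}\ge0$ with $\sum_{p'}z_{a,j,p'}=y_a$, and $N+1$ variables for the deviation. The solution defines the controller in memory state $p$: play $a$ with probability $y_a$, and on seeing cluster $j$ move to $p'$ with probability $z_{a,j,p'}/y_a$. Entropy rewards are first converted to state rewards as in Appendix A.5.

**Theorem 2.** *With the parameters of Theorem 1, Algorithm 1 returns an $\varepsilon$-optimal policy after solving at most $TC+1$ linear programs, each with $O(|\mathcal A|(4N/\varepsilon)^NC^2)$ variables.*

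*Suppose that $N,|\mathcal A|,m,\gamma,\varepsilon$ are fixed and that the abstract model is given with $T^{o(1)}$ bits per entry. Then the running time is $T^{1+o(1)}$, and the policy has $T^{o(1)}$ memory states.*

*Proof.* Appendix A.5. ∎

The input contains $T$ transition tables, so this time is almost linear in its length.

## 5 Worst-Case Evaluation

One might expect exponential forgetting to reduce (4) to polylogarithmically many clusters. The next theorem rules this out.

**Theorem 3.** *There are absolute constants $c,T_0>0$ with the following property. For $T\ge T_0$ and $15\le N\le\ln T$, there is a $(1,1/(6N))$-observable model with reward $-\mathcal H(b)$ and weights $w_t=1/T$ in which every abstraction with*
$$\ln C\le cN(\ln T)^{1-9/N}$$
*loses more than $1/2$. This holds even if the partition is chosen anew at every node, all earlier observations are known exactly, and entropy is computed from the exact beliefs.*

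*Proof.* Appendix A.6. ∎

In the construction, each action estimates the latest observation, and the accuracy of the estimate biases a coin. An AND–OR formula amplifies this bias, as in Valiant [1984]. The model has too few states to evaluate the formula, so the agent must carry its intermediate results. The model checks the agent's reports against a hidden sample, in the spirit of finite-state verifiers [Dwork and Stockmeyer, 1992].

Comparing Theorems 1 and 3 gives a threshold in the number of states.

**Corollary 3.1.** *Let $15\le N\le\ln T$ and $T\to\infty$. Over $(1,1/(6N))$-observable models, loss $1/2$ is achievable with $\ln C=o(N\ln T)$ if and only if $N=o(\ln\ln T)$.*

## 6 Conclusions

We have determined how the size of an observation abstraction must grow with the horizon in observable POMDPs. For a fixed state space the growth is subpolynomial, and planning takes almost linear time. From about $\ln\ln T$ states on, the elementary estimate $\ln C=O(N\ln T)$ cannot be improved.

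The results are asymptotic, concern finite state spaces, and have not been tested experimentally. The lower bound uses time-varying dynamics, so we do not claim that the rate is tight for stationary models. We leave open whether subpolynomially many clusters suffice without any observability assumption.

## References

- M. Araya-López, O. Buffet, V. Thomas, F. Charpillet. A POMDP extension with belief-dependent rewards. NIPS, 2010.
- A. Asadi, K. Chatterjee, D. Lurie. The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099, 2026.
- M. Barenboim, V. Indelman. Adaptive information belief space planning. IJCAI, 2022.
- J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS, 2010.
- D. Burkholder. Sharp inequalities for martingales and stochastic integrals. Astérisque 157–158, 1988.
- E. Chattopadhyay, P. Hatami, O. Reingold, A. Tal. Improved pseudorandomness for unordered branching programs through local monotonicity. STOC, 2018.
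- C. Dwork, L. Stockmeyer. Finite state verifiers I: The power of interaction. JACM, 1992.
- E. Even-Dar, S. Kakade, Y. Mansour. The value of observation for monitoring dynamic systems. IJCAI, 2007.
- N. Golowich, A. Moitra, D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.
- J. Hoey, P. Poupart. Solving POMDPs with continuous or large discrete observation spaces. IJCAI, 2005.
- A. Kara, E. Bayraktar, S. Yüksel. Near optimal approximations and finite memory policies for POMDPs with continuous spaces. arXiv:2410.02895, 2024.
- A. Kartowsky, I. Tal. Greedy-merge degrading has optimal power-law. arXiv:1701.02119, 2017.
- W. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. Operations Research, 1991.
- J. Pineau, G. Gordon, S. Thrun. Point-based value iteration: An anytime algorithm for POMDPs. IJCAI, 2003.
- J. Steinberger. The distinguishability of product distributions by read-once branching programs. CCC, 2013.
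- L. Valiant. Short monotone formulae for the majority function. Journal of Algorithms, 1984.

## A Proofs

### A.1 Forgetting

We need a version of the stability theorem of Golowich et al., from whom we take the idea of a square-root potential. Put $L=1+m\lceil8\gamma^{-2}\ln T\rceil$.

**Lemma 3.** *For any prior, any policy, any $f$ with $|f|\le1$, and $\tau=t+L\le T$,*
$$\mathbb E\sqrt{\operatorname{Var}\big(\mathbb E[f(s_t)\mid H_\tau,s_\tau]\ \big|\ H_\tau\big)}\le T^{-2}.$$

*Proof.* By conditioning on its random seed, we may assume that the policy is deterministic. For $u>t$, let $f_u(s_u)=\mathbb E[f(s_t)\mid H_u^-,s_u]$ and $v_u=\operatorname{Var}(f_u(s_u)\mid H_u^-)$. By the Markov property, $f_{u+m}(s_{u+m})=\mathbb E[f_u(s_u)\mid H^-_{u+m},s_{u+m}]$. Hence
$$v_{u+m}\le\operatorname{Var}(f_u(s_u)\mid H_{u+m}^-).$$

Fix $H_u^-$ with $v_u>0$, and let $b$ be the conditional law of $s_u$. Let $g$ be $f_u$ normalized to mean zero and variance one. Let $Q_0,Q_1,Q_2$ be the images of $b,bg,bg^2$ under the channel from $s_u$ to $(o_u,\dots,o_{u+m-1})$. The expected posterior standard deviation of $g$ is
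$$R=\sum\sqrt{Q_0Q_2-Q_1^2},$$
where the sum runs over observation sequences.

The vector $\big(\sqrt{Q_0Q_2-Q_1^2},\,|Q_1|,\,|Q_0-Q_2|/2\big)$ has Euclidean length $(Q_0+Q_2)/2$. Summing these vectors and using the triangle inequality gives
$$R^2+\|Q_1\|_1^2+\tfrac14\|Q_0-Q_2\|_1^2\le1.$$
Put $x=\mathbb E_b|g|\le1$. Both $bg$ and $b-bg^2$ sum to zero, so observability yields
$$\|Q_1\|_1\ge\gamma x,\qquad \tfrac12\|Q_0-Q_2\|_1\ge\gamma\,\mathbb E_b(1-g^2)_+\ge\gamma(1-x).$$
Thus $R^2\le1-\gamma^2/2$, and $\mathbb E\sqrt{v_{u+m}}\le e^{-\gamma^2/4}\,\mathbb E\sqrt{v_u}$.

Iterating from $v_{t+1}\le1$ gives $\mathbb E\sqrt{v_\tau}\le T^{-2}$. Conditioning also on $o_\tau$ leaves $f_\tau$ unchanged and cannot increase its expected standard deviation. ∎

### A.2 Processes with Few Values

A *program of width $W$* reads bits $x_1,x_2,\dots$ in order. It begins at a fixed vertex, and each bit selects one of two maps from the current layer to the next. Every layer but the last has at most $W$ vertices, and the last layer carries outputs in $[0,1]$. For the output $g$ under uniform bits, write
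$$I(g)=\sum_j\big|\mathbb E[g\,(2x_j-1)]\big|.$$

The next lemma and its proof follow Brody and Verbin [2010], Steinberger [2013] and Chattopadhyay et al. [2018]. We include the proof because our width grows with $T$.

**Lemma 4.** *A program of width $W$ and length at most $n$ has $I(g)\le(2J)^{W-1}$, where $J=\lceil2\log_2n\rceil+1$.*

*Proof.* Let $I_W$ be the supremum of $I(g)$ over such programs. At width one only the last bit matters, so $I_1\le1$.

Pad the non-final layers to exactly $W$ vertices. Order each layer by expected output, breaking ties arbitrarily. At each vertex, swap the edges if necessary so that the 1-edge leads at least as high as the 0-edge. This preserves the law of the path and does not decrease any term of $I(g)$.

Steps whose two maps coincide contribute nothing and can be composed away. In every other non-final step, the two maps are distinct and pointwise ordered. They cannot both be bijections, so at least one has fewer than $W$ vertices in its image.

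Split the remaining steps into residue classes modulo $J$. Keep one class free and fix the other bits at random. Except with probability $n2^{-(J-1)}\le1/n$, a non-surjective map occurs between every two consecutive free bits. In that case the restricted function has a program of width $W-1$, and in every case it has $I\le n$.

Each original coefficient in the free class is the mean of the corresponding restricted coefficient. Hence $I_W\le J(I_{W-1}+1)$, and the claim follows by induction. ∎

**Lemma 5.** *Let $n\le T$. Suppose that each of $Y_0,\dots,Y_n$ takes at most $W$ values, all in $[-T,T]$, and that $Y_n=0$. Put $d_i(y)=\mathbb E[Y_{i+1}-Y_i\mid Y_i=y]$. Then*
$$\sum_i\mathbb E|Y_{i+1}-Y_i|\le(c\ln T)^W\Big(1+\sum_i\mathbb E|d_i(Y_i)|\Big).$$

*Proof.* Both sides depend only on the laws of consecutive pairs, so we may take $Y$ to be Markov. Generate $Y_j$ as the quantile of order $(x_j+u_j)/2$ of its law given $Y_{j-1}$. Here the $x_j$ are fair bits and the $u_j$ are uniform on $[0,1]$, all independent.

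Let $\xi_j=Y_j-Y_{j-1}-d_{j-1}(Y_{j-1})$ and
$$F=Y_0+\sum_j\xi_j=-\sum_id_i(Y_i).$$
The bit $x_j$ selects the upper or lower half of the conditional law of $\xi_j$. Earlier terms of $F$ are independent of $x_j$, and later terms have conditional mean zero. Writing $\mathrm{med}_j$ for the conditional median, we obtain
$$\mathbb E[F(2x_j-1)]=\mathbb E|\xi_j-\mathrm{med}_j|\ge\tfrac12\mathbb E|\xi_j|.\tag{5}$$
The inequality holds because $\xi_j$ has conditional mean zero.

Now fix $Y_0$ and all the $u_j$. Each indicator $g=\mathbf 1\{Y_i=y\}$ is computed by a program of width $W$. If its mean is $p$, we claim that
$$I(g)\le(c\ln T)^Wp+T^{-2}.\tag{6}$$
For $p<T^{-3}$, this follows from $I(g)\le np$. Otherwise, take the OR of $k=\lfloor1/p\rfloor$ copies of $g$ on disjoint bits. It has width $W+1$ and length at most $T^4$, and its value of $I$ is
$$k(1-p)^{k-1}I(g)\ge I(g)/(2ep).$$
Lemma 4 now gives (6).

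Multiply (6) by $|d_i(y)|\le2T$, sum over the at most $TW$ pairs $(i,y)$, and average over $Y_0$ and the $u_j$. By (5),
$$\tfrac12\sum_j\mathbb E|\xi_j|\le(c\ln T)^W\sum_i\mathbb E|d_i(Y_i)|+2W.$$
Adding back the drifts proves the lemma. ∎

### A.3 Lemma 1

**Step 1: the optimal trajectory.** Unfolding (3) represents each element of $\Gamma_0$ by a finite tree of mixing weights, thresholds and actions. Fix $\delta$ and a tree that is optimal at $b_0$. We define a random path through this tree.

Suppose that the current vector maximizes $\langle\cdot,b_t\rangle$ over $\Gamma_t$. Draw one of its components $\alpha_t=\varphi_{\theta_t}(\beta_t)$ according to the mixing weights. This component is also a maximizer.

The pair $(\beta_t,\theta_t)$ maximizes $\langle\varphi_\theta(\beta),b_t\rangle$ over all of $B_t\times\mathbb R$, because moving $\theta$ into $[-T,1]$ cannot increase the penalty. Set
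$$b_t'=b_t\big(1-\delta\psi'(\beta_t-\theta_t)\big).$$
The first-order condition in $\theta$ says that $b_t'$ is a probability vector. The first-order condition in $\beta$ says that $\beta_t$ maximizes $\langle\cdot,b_t'\rangle$ over $B_t$.

Draw $a_t$ according to the weights in $\beta_t$. Draw $o_{t+1}=o$ with probability $\|b_t'M_{t,a_t,o}\|_1$, and normalize $b_t'M_{t,a_t,o}$ to obtain $b_{t+1}$. By optimality of $\beta_t$, the continuation vector maximizes $\langle\cdot,b_{t+1}\rangle$ over $\Gamma_{t+1}$, so the construction continues.

Below, $\mathbb E$ refers to this path, and $\mathbb E_t$ conditions on it up to the draw of $\alpha_t$. Put
$$U_t=V_t^\delta(b_t)=\langle\alpha_t,b_t\rangle,\qquad \sigma_t=\langle|\alpha_t-U_t|,b_t\rangle,\qquad p_t=\langle\psi(\beta_t-\theta_t),b_t\rangle,$$
and let $S=\sum_t\mathbb E\sigma_t$. The threshold $\theta_t$ minimizes the penalty for $\beta_t$. Comparing it with the threshold $\varphi_{\theta_t}^{-1}(U_t)$, and using $\varphi'_{\theta_t}\ge1/2$, gives $p_t\le2\sigma_t$.

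Now keep the tree fixed and vary $\delta$. With dots denoting derivatives, the chain rule gives
$$\langle\dot\alpha_t,b_t\rangle=-p_t+\langle\dot\beta_t,b_t'\rangle=-p_t+\mathbb E_t\langle\dot\alpha_{t+1},b_{t+1}\rangle.$$
Thus the lower right Dini derivative of $\delta\mapsto V_0^\delta(b_0)$ is at least $-\sum_t\mathbb Ep_t$. This function is continuous, since the value of every tree is $T2^T$-Lipschitz in $\delta$. It therefore suffices to prove
$$\sum_t\mathbb Ep_t\le2\Lambda\qquad\text{whenever }\delta\le1/(2\Lambda).\tag{7}$$

Let $E=(\ln T)^{1/(2N)}$. If $E<3$, take $\Lambda=T$. Then $\ln\Lambda\le3(\ln T)^{1-1/(2N)}$, and (7) follows from $p_t\le1$. From now on, assume that $E\ge3$ and $\delta L\le1/100$. The second condition will follow from our choice of $\Lambda$.

We also record the drift of $U$. With $y=\beta_t-\theta_t$,
$$\langle\beta_t,b_t'\rangle-U_t=\delta\langle\psi(y)-y\psi'(y),b_t\rangle.$$
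Since $0\le y\psi'(y)\le\psi(y)+\zeta$, this lies in $[-\delta\zeta,\delta p_t]$. Moreover, $\langle\beta_t,b_t'\rangle-\mathbb E_tU_{t+1}\in[0,w_t]$. Hence
$$D:=\sum_t\mathbb E|\mathbb E_tU_{t+1}-U_t|\le2+2\delta S.\tag{8}$$

**Step 2: spread becomes fluctuation.** Fix the path up to time $t$, and let $\tau=\min(t+L,T)$. Let $Q$ be the law of the original POMDP started from $b_t$ and following the tree. Let $q$ be its belief at time $\tau$.

The joint weights of a path and a state under the two processes differ only through at most $L$ diagonal factors with entries in $[1-\delta,1+\delta]$. Consequently, $Q$-expectations of nonnegative quantities are at most $1.02$ times their counterparts in Step 1, and $|q-b_\tau|\le0.03\,b_\tau$.

Under $Q$, the tree satisfies
$$\alpha_u(s_u)=\mathbb E_Q[w_ur_u+\alpha_{u+1}(s_{u+1})\mid H_u,s_t,\dots,s_u]-\delta\psi(\beta_u(s_u)-\theta_u).$$
Take $f=\operatorname{sign}(\alpha_t-U_t)$, so that $\sigma_t=\mathbb E_Q[f(s_t)(\alpha_t(s_t)-U_t)]$. Telescoping gives
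$$\sigma_t\le\sum_{u=t}^{\tau-1}\big(w_u+1.02\,\delta\,\mathbb E_tp_u\big)+\mathbb E_Q|\langle\alpha_\tau,q\rangle-U_t|+\mathbb E_Q\big|\operatorname{Cov}(f(s_t),\alpha_\tau(s_\tau)\mid H_\tau)\big|.$$
The last term vanishes if $\tau=T$. Otherwise it is at most $1/T$, by Cauchy–Schwarz, Lemma 3 and $|\alpha_\tau|\le T$. Also, $|\langle\alpha_\tau,q\rangle-U_\tau|\le0.03\,\sigma_\tau$.

Take expectations and sum over $t$. The terms on the right involving $p_u$ and $\sigma_\tau$ total at most $0.06\,S$. Therefore
$$S\le3L\Big(1+\sum_t\mathbb E|U_{t+1}-U_t|\Big).\tag{9}$$

**Step 3: the value stays near few levels.** Partition the simplex into coarse cells, with floor $1/(2NT^2)$ and ratio $\rho=(2NT^2)^{3/E}$. By (2), their number is
$$W\le(2+E/3)^N\le E^N=\sqrt{\ln T}.$$
Call the infimum of $V_t^\delta$ over a coarse cell its *level* at time $t$. If $b$ is in the same coarse cell as $b_t$, then
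$$V_t^\delta(b)\ge\langle\alpha_t,b\rangle=U_t+\langle\alpha_t-U_t,b-b_t\rangle\ge U_t-\rho\sigma_t-1/T.$$
Thus $U_t$ is within $\rho\sigma_t+1/T$ of the level of its cell.

**Step 4: blocks.** Let $K$ be a positive integer. Some residue class of times modulo $K$ contributes at most $S/K$ to $S$. Take these times, together with $0$ and $T$, as checkpoints $t_0<\dots<t_n$.

At interior checkpoints, let $Y_i$ be the level of the current cell. At the two ends, let $Y_i=U_{t_i}$, which is deterministic. Step 3 gives
$$\eta:=\sum_i\mathbb E|Y_i-U_{t_i}|\le\rho S/K+1.$$
The total drift of $Y$ is at most $D+2\eta$. Lemma 5 therefore yields
$$\sum_i\mathbb E|U_{t_{i+1}}-U_{t_i}|\le(c\ln T)^W(1+D+\rho S/K).\tag{10}$$

Let $\xi_t=U_{t+1}-\mathbb E_tU_{t+1}$, and let $X$ be the sum of the $\xi_t$ in one block. Burkholder's inequality [1988] states that martingale differences satisfy
$$\Big\|\big(\textstyle\sum\xi_t^2\big)^{1/2}\Big\|_p\le(p-1)^{-1}\Big\|\sum\xi_t\Big\|_p,\qquad1<p\le2.$$
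Take $p=1+1/\ln T$. Since $|X|\le4T^2$, we have $\|X\|_p\le e^3(\mathbb E|X|)^{1/p}\le e^4(\mathbb E|X|+1/T)$. A block has at most $K$ steps, so Cauchy–Schwarz gives
$$\sum_{t\in\text{block}}\mathbb E|\xi_t|\le e^4\sqrt K\,\ln T\,(\mathbb E|X|+1/T).$$

Sum this over the blocks. Replacing increments of $U$ by martingale increments costs at most $D$, in (9) and again in (10). Together with (8), we obtain
$$S\le\Phi\sqrt K\,(1+\delta S+\rho S/K),\qquad \Phi=100L(c\ln T)^{W+1}.$$
Choose $K=\lceil(4\Phi\rho)^2\rceil$ and $\Lambda=2\Phi\sqrt K$. For $\delta\le1/(2\Lambda)$ we have $\delta L\le1/100$, and each term involving $S$ on the right is at most $S/4$. Since $S$ is finite, $S\le\Lambda$. This proves (7).

Finally, $\Lambda\le10\Phi^2\rho$, so
$$\ln\Lambda\le c\big[\ln(m/\gamma)+\sqrt{\ln T}\,\ln(c\ln T)+E^{-1}\ln(2NT^2)\big].$$
The middle term is $O((\ln T)^{3/4})$. Since $N\ge2$, this is the claimed bound. ∎

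### A.4 Lemma 2

We first record three facts about probability vectors $b,b'$ and vectors $\alpha\in[0,1]^N$.

**(a) Moving the belief.** Suppose that $|b'-b|\le\kappa'b+v$, where $v\ge0$ and $\kappa'\le1$. Center $\alpha$ at a minimizer in $\operatorname{dev}(\alpha,b)$. Replacing $b$ by $b'$ then lowers the mean, and raises the deviation, by at most $\kappa'\operatorname{dev}(\alpha,b)+\|v\|_1$ each. Hence, for $\lambda\in[0,1]$,
$$G_\lambda(\alpha,b')\ge G_{\lambda+2\kappa'}(\alpha,b)-2\|v\|_1.\tag{11}$$

**(b) Abstract posteriors.** Let $x$ be a predicted belief. Let $b_o$ and $\bar b_o$ be the posteriors given $o$ and given its cluster. The normalized likelihood $\bar\ell$ of the cluster lies in the same cell as $\ell(o)$, so $u=x\ell(o)$ and $\bar u=x\bar\ell$ satisfy $|\bar u-u|\le\kappa u+\zeta x$. From
$$\|u\|_1(\bar b_o-b_o)=(\bar u-u)+(\|u\|_1-\|\bar u\|_1)\bar b_o$$
we get $|\bar b_o-b_o|\le\kappa(b_o+\bar b_o)+\zeta(x+\bar b_o)/\|u\|_1$. Since $\kappa\le1/2$, it follows that
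$$|\bar b_o-b_o|\le4\kappa b_o+v_o,\qquad \|v_o\|_1=4\zeta/\|u\|_1.$$
The probability of $o$ is $\|u\|_1\sum_sZ(o\mid s)$, so $\mathbb E\|v_o\|_1\le4N\zeta$.

**(c) Comparison with the penalty.** Let $g_t$ and $F_t$ be the support functions of $\hat B_t$ and $B_t$. Suppose that $g_t\ge F_t-e_t$ on the simplex. With $\lambda=12\kappa=\delta/3$, we claim that
$$\max_{\alpha\in\hat B_t}G_\lambda(\alpha,b)\ge V_t^\delta(b)-e_t-\zeta.\tag{12}$$

By linear programming duality, $G_\lambda(\alpha,b)$ is the minimum of $\langle\alpha,b'\rangle$ over probability vectors with $|b'-b|\le\lambda b$. By the minimax theorem, the left side of (12) equals $g_t(b')$ for one such $b'$.

Fix $\beta\in B_t$ and $\theta$, and let $J=\{s:|\beta_s-\theta|\le1\}$. Let $b''$ equal $b$ outside $J$, and on $J$ let it equal $b'$ rescaled to mass $b(J)$. Then $|b''-b|\le3\lambda b$ and $\|b''-b'\|_1\le2\lambda b(J^c)$. Since $\hat B_t\subset[0,1]^N$, the function $g_t$ is 1-Lipschitz, and so
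$$g_t(b')\ge\langle\beta,b''\rangle-e_t-2\lambda b(J^c)\ge\big\langle\beta-3\lambda\min(|\beta-\theta|,1),\,b\big\rangle-e_t.$$
The right side is at least $\langle\varphi_\theta(\beta),b\rangle-e_t-\zeta$. Maximizing over $\beta$ and $\theta$ proves (12).

**Induction.** We may take $e_{T-1}=0$. Given $e_t$, consider a posterior $b_o$ at time $t$, and let $p$ represent its cell. Apply (11) three times and then (12):
$$\begin{aligned}
\langle\alpha_p,\bar b_o\rangle+2\|v_o\|_1
&\ge G_{8\kappa}(\alpha_p,b_o)\\
&\ge G_{10\kappa}(\alpha_p,p)-2N\zeta\\
&\ge\max_{\alpha\in\hat B_t}G_{12\kappa}(\alpha,b_o)-4N\zeta\\
&\ge V_t^\delta(b_o)-e_t-(4N+1)\zeta.
\end{aligned}$$
The third line uses the optimality of $\alpha_p$. Rounding costs at most another $\zeta$. Averaging over $o$ and maximizing over actions, we may take $e_{t-1}=e_t+14N\zeta$.

It follows that $g_0(b_0)\ge F_0(b_0)-14NT\zeta\ge V_0^\delta(b_0)-14NT\zeta$. By backward induction, each stored vector is a coordinatewise lower bound on the value of its controller. This proves the lemma. ∎

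### A.5 Theorems 1 and 2, and Corollary 1.1

**State rewards.** For a target accuracy $\varepsilon'\in(0,1)$, choose
$$\kappa=1/\lceil144\Lambda/\varepsilon'\rceil,\qquad\zeta=1/\lceil28NT/\varepsilon'\rceil.$$
Then $\delta=36\kappa\le1/(2\Lambda)$. By Lemmas 1 and 2, the controller loses at most $2\Lambda\delta+14NT\zeta\le\varepsilon'$.

**Entropy.** We use the tangent-plane approximation of Araya-López et al. [2010]. Let $\xi=\varepsilon/2$. For a belief $b$, round each coordinate strictly upward to a multiple of $\xi/N$, and normalize to obtain $q$. Then $q\ge b/(1+\xi)$ and $q\ge\xi/(2N)$, and at most $(4N/\varepsilon)^N$ vectors $q$ arise. Over this finite set,
$$-\mathcal H(b)-\xi\le\max_q\langle\ln q,b\rangle\le-\mathcal H(b).$$

Append $q$ to the action and use the state reward
$$\frac{r_t(s,a)+\omega(\ln q_s+h)}{1+h}\in[0,1],\qquad h=\ln(2N/\xi).$$
Observability is unaffected. Take $\varepsilon'=\varepsilon/(2+2h)$. The controller's predictions depend only on clusters and its own randomness. Its value under (1) is therefore at least $V^*-\xi-(1+h)\varepsilon'=V^*-\varepsilon$, even with entropy computed from abstract beliefs. Substituting $\kappa$ and $\zeta$ in (2) gives (4), which proves Theorem 1.

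**Running time.** The number and size of the linear programs follow from Section 4.2. When the other parameters are fixed, $C=T^{o(1)}$ and the cell representatives have $T^{o(1)}$ bits. Rounding keeps the stored vectors at $O(\ln T)$ bits. The numbers $\ln q_s$ are needed only to a constant accuracy, which is absorbed by halving $\varepsilon$. Each program is thus solved in time $T^{o(1)}$, proving Theorem 2.

**Continuous observations.** Refine the clusters into finitely many pieces on which each coordinate of $\ell$ varies by at most $\eta$. Because cells are convex, the finite sensor that reports the piece has the same abstract model as $Z$.

Given the piece, draw a surrogate observation from $\mu$ restricted to that piece. In every state, its law is within $N\eta$ of the true law in $L^1$. Replacing observations one at a time shows two things. The optimal state-reward value of the finite model is within $TN\eta$ of the original, and the finite model is $(m,\gamma-mN\eta)$-observable. Apply the finite result with $\gamma/2$ and let $\eta\to0$. The entropy reduction is unchanged. ∎

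### A.6 Theorem 3

**Parameters.** Put $k=\lfloor(N-7)/4\rfloor$, so that $k\ge\max(2,N/9)$. Define
$$E=\lceil2(\ln T)^{1/k}\rceil,\qquad d=\Big\lfloor\frac{\ln T}{3E}\Big\rfloor,\qquad n=4^d,\qquad\rho=30000kn,\qquad R=\frac{\rho^{1-E}}{1200k}.$$
We have $E\le3(\ln T)^{1/k}\le3\sqrt{\ln T}$ and $k\le\ln T$. Hence $E\ln\rho\le(\tfrac13\ln4+o(1))\ln T$, and $4\rho^E\ln N\le T$ for large $T$.

**The amplifier.** Compose $(x_1\wedge x_2)\vee(x_3\wedge x_4)$ with itself $d$ times, giving a monotone formula on $n$ bits. One level maps a success probability $p$ to $2p^2-p^4$. This map is increasing on $[0,1]$. Its only interior fixed point is $p_*=(\sqrt5-1)/2$, where its derivative exceeds $3/2$.

There is consequently an absolute $d_0$ such that the following holds with $\Delta=(3/2)^{d_0-d}$. On independent bits of mean $p_*+\Delta$ the formula accepts with probability at least $0.99$, and on bits of mean $p_*-\Delta$ with probability at most $0.01$. By monotone coupling, the same conclusions hold if every conditional mean is at least $p_*+\Delta$, or at most $p_*-\Delta$, respectively.

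The formula can be evaluated from left to right with $2d+1$ program states. It suffices to remember the highest already decided ancestor of the current leaf, if there is one.

Give each program state $u$ a distinct code $e(u)\in\{0,\dots,E\}^k$, with all codes having the same coordinate sum. This is possible because some sum is shared by at least
$$\frac{(E+1)^k}{kE+1}\ge\frac{\ln T}{E}\ge2d+1$$
vectors. If $\hat u\ne u$, then $e_i(\hat u)\ge e_i(u)+1$ for some $i$.

**States and sensor.** There are $4k+7$ states of three kinds.

- The *found* state is absorbing and has its own observation symbol.
- Two *lost* states form an absorbing pair. One is drawn uniformly on entry and again at every step. They use two further symbols, which indicate the state correctly with probability $3/4$.
- The *game* states are pairs $(y,z)$ with $y\in\{0,1\}$ and $z\in\{0,\dots,2k+1\}$. The sensor shows $y$ and a vector $o\in[-1,1]^{2k+1}$. This vector has density $1+o_z/2$ relative to the uniform law, where $o_0:=0$.

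Any remaining states are unreachable and have their own symbols.

To check observability, take a signed vector $v$ on the game states with a fixed $y$. Its image has density $F=\sum_zv_z(1+o_z/2)$. Integrating against $1$ and against $o_z$ gives $\|F\|_1\ge|\sum_zv_z|$ and $\|F\|_1\ge|v_z|/6$ for $z\ge1$. Hence $\|v\|_1\le(24k+13)\|F\|_1\le6N\|F\|_1$. Different groups of states have disjoint observations, so the model is $(1,1/(6N))$-observable.

**Dynamics.** Let $\nu_u$ be the law of $z$ with the following masses:

- $1/4$ at $0$;
- $1/(4k)$ at each of $1,\dots,k$;
- $\rho^{-e_i(u)}/(4k)$ at $k+i$, for $1\le i\le k$;
- the remainder at $2k+1$.

Time is divided into rounds of $n$ steps. Initially $y=0$, $u$ is the start state of the program, and $z\sim\nu_u$.

An action consists of a report $\hat u$ and an estimate $x$ from a finite grid of mesh at most $\sqrt\Delta$ in $[-1,1]^k$. The score of the estimate is
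$$\mathrm{sc}(z,x)=\begin{cases}x_z&1\le z\le k,\\ -\frac1k\sum_{j=1}^k(x_j+x_j^2/4)&z=0,\\ 0&\text{otherwise.}\end{cases}$$
A game step has four parts.

1. Draw a bit $y'$ with mean $p_*+2\Delta+\frac14\big(\mathrm{sc}(z,x)-\frac1{48}\big)$. This lies in $[0,1]$ for large $T$.
2. *Audit:* if $z=k+i$ with $1\le i\le k$, become lost with probability $\rho^{e_i(\hat u)-E}$.
3. Otherwise, advance the program from $\hat u$ on input $y'$, reaching $u'$. If the round is over, end the game with probability $R$, moving to found on acceptance and to lost on rejection. If the round is over and the game continues, reset $u'$ to the start state.
4. If the game continues, draw $z'\sim\nu_{u'}$ afresh and move to $(y',z')$.

The exact history determines the current $u$, and the posterior of $z$ is within a factor $3$ of $\nu_u$. The prior masses are at most $1/2$ and the likelihood ratios at most $3$, so every posterior mass is at most $3/4$. Thus every game belief has entropy at least $h_0=\mathcal H(\frac14,\frac34)\approx0.562$. A lost belief has entropy exactly $h_0$, and the found belief has entropy zero.

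**The bias of the bits.** Condition on everything before $z$ is drawn, and on the policy's randomness. The estimate is then a function $x(o)$. Summing over $z$ gives
$$\mathbb E\,\mathrm{sc}=\frac1{16k}\sum_{j=1}^k\mathbb E_{\rm unif}\big[o_j^2-(o_j-x_j)^2\big].$$
Therefore
$$\Pr(y'=1)=p_*+2\Delta-\frac{\mathcal D}{64},\qquad \mathcal D=\frac1k\sum_{j=1}^k\mathbb E_{\rm unif}(o_j-x_j)^2.\tag{13}$$

**Exact observations.** Report $\hat u=u$ and play the grid point nearest to $(o_1,\dots,o_k)$. Then $\mathcal D\le\Delta$, so every bit has conditional mean at least $p_*+\Delta$.

Without audits, the game lasts $n/R=\rho^E/25$ steps on average and ends in the found state with probability at least $0.99$. An audit ends the game with probability $\rho^{-E}/4$ per step, and hence with total probability at most $0.01$. The average entropy of this policy is therefore at most
$$0.02\,h_0+\frac{\rho^E\ln N}{25T}<0.03.$$

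**Abstract observations.** Suppose that, given the past, $x(o)$ takes at most $C\le(900\Delta)^{-k/2}$ values. Under the uniform law, the conditional differential entropy of $(o_1,\dots,o_k)$ given $x$ is at least $k\ln2-\ln C$. By the Gaussian maximum-entropy bound, it is at most $\frac k2\ln(2\pi e\mathcal D)$. Hence
$$\mathcal D\ge\frac{2}{\pi e}\,C^{-2/k}\ge192\Delta.$$
By (13), every bit has conditional mean at most $p_*-\Delta$. Bits after the end of the game may be set to zero. Thus, given that a round starts, the probability that it accepts with no false report is at most $0.01$. The expected number of rounds is at most $1/R$.

For a false report, choose $i$ with $e_i(\hat u)\ge e_i(u)+1$. The audit then ends the game with conditional probability at least
$$\frac13\cdot\frac{\rho^{-e_i(u)}}{4k}\cdot\rho^{e_i(\hat u)-E}\ge100R.$$
The game ends at most once, so the expected number of false reports is at most $1/(100R)$.

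Each accepting round leads to the found state with probability $R$. The probability of ever reaching that state is therefore at most
$$R\Big(\frac{0.01}{R}+\frac1{100R}\Big)=0.02.$$
The average entropy is at least $0.98\,h_0>0.55$, so the loss exceeds $1/2$.

Finally, for large $T$,
$$\ln\big[(900\Delta)^{-k/2}\big]=\tfrac k2\big(d\ln\tfrac32-O(1)\big)\ge cN(\ln T)^{1-1/k}\ge cN(\ln T)^{1-9/N}.$$
This proves Theorem 3. ∎
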